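# A Complete Description of the Node-Weighted Dominating Steiner Polytope on Series-Parallel Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

For a connected graph with at least two terminals, let $P$ be the convex hull of the incidence vectors of the connected node sets that dominate all terminals. Bley, Ljubić and Maurer described the dominant of $P$ in node variables on cycles without adjacent terminals. We describe $P$ itself, in node variables, on every series-parallel graph and for any such terminal set. The description consists of the variable bounds and of inequalities that arise from covering the edges, with multiplicities, by rooted node sets.

Multiplicities are unnecessary if, in addition, no two non-adjacent terminals are joined by three internally disjoint paths, as is the case in every outerplanar graph. The only exception is one extra inequality when the terminals induce an odd cycle. Finally, we show that series-parallel graphs can have facets with exponentially large coefficients, and that the description fails, for suitable terminals, on a subdivision of every connected graph with a $K_4$ minor.

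## 1 Introduction

Let $G=(V,E)$ be a simple connected graph and let $T\subseteq V$, $|T|\ge 2$, be a set of terminals. Call $I\subseteq V$ *feasible* if it induces a connected subgraph and every terminal lies in $I$ or has a neighbor in $I$. The Node-Weighted Dominating Steiner Problem asks for a feasible set of minimum weight. It models the placement of core nodes in a two-level network, and for $T=V$ it is the connected dominating set problem. We study the convex hull $P\subseteq\mathbb R^V$ of the incidence vectors of the feasible sets.

Bley, Ljubić and Maurer [1] introduced this polytope and its lifted Steiner partition inequalities. Their main theorem states that these inequalities and the variable bounds describe the dominant of $P$ if $G$ is a cycle and no two terminals are adjacent. For adjacent terminals they use additional variables, and they remark that the result carries over to cacti. For $T=V$, Fujie [3] had studied facets in the setting of maximum-leaf spanning trees.

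More is known about connectivity without domination. The indegree inequalities and the bounds describe the connected subgraph polytope of a tree, by a theorem of Korte, Lovász and Schrader [6]. Wang, Buchanan and Butenko [10] determined when the indegree or the separator inequalities suffice. Rehfeldt, Franz and Koch [9] gave a compact description for graphs without four independent nodes, and Moura, Yaman and Leus [8] found a common generalization of the two classes of inequalities.

On series-parallel graphs, exact formulations with additional variables are available. Goemans [4] and Margot, Prodon and Liebling [7] described polytopes of trees in node and edge variables by generalized subtour elimination constraints. Goemans also projected his formulation onto the edge variables. These results do not cover domination, where a terminal outside the solution must be attached to it but may not connect anything. The theorem of Kolman, Koutecký and Tiwary [5] on monadic second order logic gives $P$ an extended formulation of linear size on graphs of bounded treewidth, but does not identify the inequalities in the node variables.

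We introduce *rooted cover inequalities* and prove that, together with the bounds, they describe $P$ whenever $G$ is series-parallel, that is, has no $K_4$ minor (Theorem 4.1). The *simple* members of this class involve no multiplicities. If moreover no two non-adjacent terminals are joined by three internally disjoint paths, the simple inequalities suffice, except that $y(T)\ge|T|-2$ is added when $T$ induces an odd cycle (Theorem 5.6). This covers all outerplanar graphs. Compared with [1], we thus pass from cycles to series-parallel graphs and from the dominant to the polytope, and we need no extra variables for adjacent terminals.

Section 2 defines the inequalities and relates them to an extension of the formulation of [4, 7]. Section 3 gives local conditions for membership in $P$. Sections 4 and 5 prove the two descriptions. Section 6 shows that multiplicities are needed in general and that $K_4$ minors are an obstruction. Section 7 concludes.

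## 2 Rooted cover inequalities

We write $\Gamma_v$ for the set consisting of $v$ and its neighbors, $E(S)$ for the set of edges with both ends in $S$, and $y(S)=\sum_{v\in S}y_v$. For $Z\subseteq T$, the vector $y^Z$ arises from $y$ by setting the entries in $Z$ to $1$. We put $\hat y=y^T$. A *rooted set* is a pair $(S,r)$ with $r\in S\subseteq V$.

**Definition 2.1.** A *cover* consists of a finite multiset $\mathcal C$ of rooted sets and nonnegative integers $\pi$ and $\sigma_t$, $t\in T$, such that

- every edge lies in at least $\pi$ sets of $\mathcal C$, and
- for each $t\in T$, every edge at $t$ lies in at least $\sigma_t$ sets of $\mathcal C$ with root $t$.

Its *rooted cover inequality* is
$$\sum_{(S,r)\in\mathcal C}y(S\setminus\{r\})\ \ge\ \pi\,(y(V)-1)+\sum_{t\in T}\sigma_t(1-y_t).\tag{1}$$
The inequality is *simple* if $\pi=1$ and $\sigma\in\{0,1\}^T$.

**Example 2.2.** Let $Q$ be a stable set. For each component of $G-Q$, take its nodes together with their neighbors. Root this set at a terminal $t$ of the component, with $\sigma_t=1$, if there is one, and at any node of the component otherwise. With $\pi=1$ and all other $\sigma_t=0$, inequality (1) is the lifted Steiner partition inequality of [1] for $Q$. The indegree inequalities and their generalization in [8] are simple inequalities with $\sigma=0$.

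To interpret (1), we take the node and edge formulation of [4, 7] and add variables for domination. There is a variable $x_f\ge0$ for each edge $f$, and a variable $p_{t,f}\ge0$ for each terminal $t$ and each edge $f$ at $t$. All other $p_{v,f}$ are zero, and $p_v(E')=\sum_{f\in E'}p_{v,f}$. For given $y$, the system (EF) is
$$x(E)=y(V)-1,\tag{2}$$
$$p_t(E)=1-y_t\qquad\text{for all }t\in T,\tag{3}$$
$$x(E(S))+p_r(E(S))\le y(S\setminus\{r\})\qquad\text{for all rooted sets }(S,r).\tag{4}$$

**Lemma 2.3.** *The system (EF) is solvable for every $y\in P$. For $y\in[0,1]^V$, it is solvable if and only if $y$ satisfies all rooted cover inequalities.*

*Proof.* Let $y$ be the incidence vector of a feasible set $I$. Let $x$ be the incidence vector of a spanning tree of $G[I]$. For each $t\in T\setminus I$, put $p_{t,f}=1$ on one edge $f$ from $t$ to $I$, and let $p$ vanish elsewhere. If $S\cap I=\emptyset$, both sides of (4) are zero. Otherwise $x(E(S))\le y(S)-1$ and $p_r(E(S))\le1-y_r$. So (EF) holds, and the first claim follows by convexity.

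Summing (4) over a cover and using (2) and (3) gives (1). For the converse, replace "$=$" by "$\ge$" in (2) and (3). The nonnegative multipliers that eliminate $x$ and $p$ from this system form a rational cone whose integer points are the covers. By Farkas' lemma, the relaxed system is therefore solvable if all inequalities (1) hold. Taking $S=V$ and $r\in T$ in (4) shows $y(V)\ge1$. Hence we can decrease $x$ and $p$ until (2) and (3) hold. □

In particular, the rooted cover inequalities are valid for $P$ on every graph, and finitely many of them imply the rest.

**Lemma 2.4.** *Let $y\in[0,1]^V$ satisfy all simple inequalities.*

*(i) If $Z\subseteq T$ and every edge lies in a set of $\mathcal C$, then $\sum_{(S,r)\in\mathcal C}y^Z(S\setminus\{r\})\ge y^Z(V)-1$.*

*(ii) If $Q$ separates two nodes $k,l\notin Q$, then $y(Q)\ge\hat y_k+\hat y_l-1$.*

*Proof.* (i) Let $Z'$ consist of the nodes of $Z$ that occur in $\mathcal C$ only as roots. The claim for $Z'$ is the simple inequality in which $\sigma$ is the incidence vector of $Z'$. Raising $y_t$ to $1$ for $t\in Z\setminus Z'$ increases the right side by $1-y_t$ and the left side by at least as much.

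(ii) Let $C$ be the component of $G-Q$ containing $k$. Apply (i) to $(C\cup Q,k)$ and $(V\setminus C,l)$ with $Z=\{k,l\}\cap T$. □

## 3 Local conditions for membership in P

A *2-tree* is built from a single edge by repeatedly adding a new node adjacent to both ends of an existing edge. We use the following standard facts (see [2]). A graph with at least two nodes is series-parallel if and only if it is a spanning subgraph of a 2-tree. A 2-tree can be built starting from any of its edges, and any two non-adjacent nodes of it are separated by the ends of an edge.

Throughout Sections 3–5, $G$ is series-parallel and $K$ is a 2-tree on $V$ containing $G$. We call the edges of $K$ *pairs* and the starting edge $e_0$ the *root pair*. A node $m$ added on the pair $ab$ is a *child* of $ab$. For a pair $e$ and a child $m$ of $ab$, define recursively
$$W_e=\bigcup_{m'\text{ child of }e}W_{m'},\qquad W_m=\{m\}\cup W_{am}\cup W_{bm}.$$
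Put $V_e=e\cup W_e$, $V_m=\{a,b\}\cup W_m$, $E_e=E(V_e)$ and $E_m=E_{am}\cup E_{bm}$. All these unions are disjoint. The set $E_m$ consists of the edges of $G$ with an end in $W_m$. The set $E_e$ is the disjoint union of the sets $E_m$ of its children and, if $e\in E$, of $\{e\}$.

Fix $y\in[0,1]^V$. Let $D_m=\max\{\hat y_v: v\in W_m\}$. For $e=ab$, let $D_e$ be the largest of $y_a$, $y_b$ and the values $\hat y_v$, $v\in W_e$.

**Definition 3.1.** A *load* on a pair $ab$, or on a child of $ab$, is a triple $\ell=(z,d^a,d^b)\ge0$ with $d^v=0$ for $v\notin T$.

Here $z$ will be the probability that the corresponding part of $G$ is used to connect $a$ and $b$. Similarly, $d^a$ will be the probability that $b$ is chosen, $a$ is not, and this part is used to dominate $a$. We also use numbers $\rho_m\ge0$ for the probability that the whole solution lies in $W_m$. We always require $\rho_m=0$ unless $e_0\subseteq T$ and $m$ is a child of $e_0$. The conditions on these data are as follows.

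**(L1)** For each pair $e=ab\ne e_0$,
$$z_e+d^a_e\le y_b,\qquad z_e+d^b_e\le y_a,\qquad z_e\le y_a+y_b-D_e.$$

**(L2)** For each pair $e$, we have $\ell_e\ge\sum_{m\text{ child of }e}\ell_m$, with equality if $e\notin E$.

**(L3)** For each child $m$ of a pair $ab$,
$$z_{am}+z_{bm}=y_m+z_m-\rho_m,\qquad d^m_{am}+d^m_{bm}=\hat y_m-y_m,$$
$$d^a_{am}=d^a_m+\rho_m,\qquad d^b_{bm}=d^b_m+\rho_m.$$

**(L4)** Let $e_0=ab$ and $u=1-\sum_m\rho_m$. Then $u\ge\max\{y_a,y_b\}$, $z_{e_0}=y_a+y_b-u$, and $d^v_{e_0}=u-y_v$ for $v\in e_0\cap T$. Moreover, $u+\rho_m\ge D_m$ for each child $m$ of $e_0$.

We turn such loads into a random feasible set. An *event* is a finite union of half-open subintervals $[\alpha,\beta)$ of $\Omega=[0,1)$, and $|\cdot|$ denotes its measure. Each node $v$ will receive an event $Y_v$ with $|Y_v|=y_v$, and $\omega\in\Omega$ will select the set $I=\{v:\omega\in Y_v\}$. Given $Y_a$ and $Y_b$, a *realization* of a load $(z,d^a,d^b)$ consists of events
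$$A\subseteq Y_a\cap Y_b,\qquad A^a\subseteq Y_b\setminus Y_a,\qquad A^b\subseteq Y_a\setminus Y_b$$
of measures $z$, $d^a$ and $d^b$. A path is *open* if its inner nodes lie in $I$.

**Lemma 3.2.** *Let $m$ be a child of $ab$, and let (L1)–(L3) hold for the nodes of $W_m$ and the pairs with an end in $W_m$. Suppose we are given $Y_a$, $Y_b$, a realization $A,A^a,A^b$ of $\ell_m$, and an event $R$ of measure $\rho_m$ disjoint from $U=Y_a\cup Y_b$. If $|U|+\rho_m\ge D_m$, then there are events $Y_v$ of measure $y_v$, $v\in W_m$, such that for every $\omega$:*

*(i) each node of $I\cap W_m$ is joined in $G[I\cap V_m]$ to a node of $I\cap\{a,b\}$ if $\omega\notin R$, and to $m$ if $\omega\in R$;*

*(ii) $I\cap V_m$ dominates $T\cap W_m$;*

*(iii) if $\omega\in A\cup A^a\cup A^b\cup R$, then $E_m$ contains an open $a$–$b$ path.*

*Proof.* We use induction on $|W_m|$. Write $\ell_m=(z,d^a,d^b)$ and $\rho=\rho_m$, and put
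$$s_a=z_{am}-z-d^b,\qquad s_b=z_{bm}-z-d^a.$$
By (L3), $s_a=y_m-z_{bm}-d^b_{bm}$ and $s_b=y_m-z_{am}-d^a_{am}$. Both are nonnegative by (L1). Let $U'=U\setminus(A\cup A^a\cup A^b)$. From (L1), (L3) and $\hat y_m\le|U|+\rho$ we obtain
$$s_a+d^m_{am}\le y_a-z-d^b=|U'\cap Y_a|,\qquad s_b+d^m_{bm}\le|U'\cap Y_b|,$$
$$s_a+d^m_{am}+s_b+d^m_{bm}=\hat y_m-\rho-z-d^a-d^b\le|U'|.$$

We choose pairwise disjoint events $S_a,B_a\subseteq U'\cap Y_a$ and $S_b,B_b\subseteq U'\cap Y_b$ of measures $s_a$, $d^m_{am}$, $s_b$, $d^m_{bm}$. Place as much as possible of $S_a$, and then of $B_a$, in $U'\setminus Y_b$. Do the same with $S_b$ and $B_b$ in $U'\setminus Y_a$. By the three inequalities above, what remains fits into $U'\cap Y_a\cap Y_b$. Set
$$Y_m=A\cup A^a\cup A^b\cup R\cup S_a\cup S_b.$$
Then $|Y_m|=y_m$. The three events $A\cup A^b\cup S_a$, $A^a\cup R$ and $B_a$ realize $\ell_{am}=(z_{am},d^a_{am},d^m_{am})$. Furthermore,
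$$|Y_a\cup Y_m|=y_a+d^a+\rho+\min\{s_b,\ |U|-y_a-d^a\}=\min\{y_a+y_m-z_{am},\ |U|+\rho\}.$$
This is at least $D_{am}$, by (L1) and because $D_{am}\le\max\{y_a,D_m\}$.

By (L2), we can cut realizations of the loads of the children of $am$ out of the realization of $\ell_{am}$. They exhaust it if $am\notin E$. Apply the induction hypothesis to each child, with an empty event in place of $R$. Whenever $\omega$ lies in the realization of $\ell_{am}$, the set $E_{am}$ then contains an open $a$–$m$ path: either the edge $am$ or a path given by (iii). Treat $bm$ symmetrically.

If $\omega\in Y_m\setminus R$, then $\omega$ lies in $A\cup A^b\cup S_a$ or in $A\cup A^a\cup S_b$. So $m$ is joined to $a\in I$ or to $b\in I$. Together with the induction hypothesis this gives (i).

If $m\in T$, the events $Y_m,B_a,B_b$ partition $\Omega$. On $B_a$ we have $a\in I$ and an open $a$–$m$ path, so $m$ is dominated. The same holds on $B_b$. This gives (ii).

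Finally, every $\omega$ in (iii) lies in $Y_m$ and in the realizations of both $\ell_{am}$ and $\ell_{bm}$. The two open paths combine to an open $a$–$b$ path. □

**Lemma 3.3.** *If (L1)–(L4) can be satisfied, then $y\in P$.*

*Proof.* Let $e_0=ab$. By (L4) we can choose $Y_a$ and $Y_b$ with $|Y_a\cup Y_b|=u$, and partition the rest of $\Omega$ into events $R_m$ of measure $\rho_m$. The load $\ell_{e_0}$ is realized by all of $Y_a\cap Y_b$, all of $Y_b\setminus Y_a$ if $a\in T$, and all of $Y_a\setminus Y_b$ if $b\in T$. Distribute this realization among the children according to (L2), and apply Lemma 3.2 to each child.

Let $\omega\in Y_a\cup Y_b$. There is an open $a$–$b$ path if both $a$ and $b$ lie in $I$, and also if one of them is a terminal outside $I$. With (i) and (ii), this shows that $I$ is feasible. If $\omega\in R_m$, then $I$ is a connected subset of $W_m$ by (i). It dominates $a$ and $b$ by (iii), and the other terminals by (ii). Thus $I$ is always feasible, and $y$ is the expectation of its incidence vector. □

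## 4 A complete description of P on series-parallel graphs

**Theorem 4.1.** *Let $G$ be a connected series-parallel graph and $|T|\ge2$. Then $P$ is the set of all $y\in[0,1]^V$ that satisfy the rooted cover inequalities.*

*Proof.* By Lemmas 2.3 and 3.3, it suffices to derive (L1)–(L4) from a solution $(x,p)$ of (EF). By (3) and (4),
$$y(S)-x(E(S))\ge y_k\quad\text{for }k\in S,\qquad y(S)-x(E(S))\ge1\quad\text{if }\Gamma_t\subseteq S\text{ for some }t\in T.\tag{5}$$

If $T$ is a clique of $K$, choose $e_0\subseteq T$. Otherwise let $e_0$ separate two terminals in $K$; they then lie in the sets $W_m$ of different children of $e_0$. In either case, every set $V_m$ misses a terminal, unless $e_0\subseteq T$ and $m$ is a child of $e_0$.

For a child $m$ of $ab$, put
$$\rho_m=\max\{0,\ y(W_m)-x(E_m)\},$$
$$\ell_m=\big(x(E_m)-y(W_m)+\rho_m,\ \ p_a(E_m)-\rho_m,\ \ p_b(E_m)-\rho_m\big).$$
For $S=V\setminus W_m$, equation (2) gives
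$$y(S)-x(E(S))=1-y(W_m)+x(E_m).$$
If a terminal $t$ lies outside $V_m$, then $\Gamma_t\subseteq S$, and (5) yields $\rho_m=0$. So $\rho_m$ is positive only where this is permitted. For $v\in\{a,b\}\cap T$, inequality (4) for $(S,v)$ and equation (3) yield $y(W_m)-x(E_m)\le p_v(E_m)$. Hence $\ell_m$ is a load.

For a pair $e=ab$, let $\ell_e$ be the sum of the loads of its children, plus $(x_e,p_{a,e},p_{b,e})$ if $e\in E$. Then (L2) holds. For $e\ne e_0$ we have
$$z_e=x(E_e)-y(W_e),\qquad d^a_e=p_a(E_e),\qquad d^b_e=p_b(E_e).$$
Thus (L1) follows from (4) and (5) with $S=V_e$. Condition (L3) follows from the decompositions of $W_m$ and $E_m$ and from (3), since all edges at $m$ lie in $E_m$.

The equations in (L4) follow from (2) and (3). The bound $u\ge\max\{y_a,y_b\}$ follows from $\ell_{e_0}\ge0$ if $e_0\subseteq T$, and from $u=1$ otherwise. Finally, fix a child $m$ of $e_0$. Let $S$ arise from $V$ by deleting $W_{m'}$ for every other child $m'$ with $\rho_{m'}>0$. By (2),
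$$y(S)-x(E(S))=1-\sum_{m'\ne m}\rho_{m'}=u+\rho_m.$$
Since $V_m\subseteq S$, this is at least $D_m$ by (5). □

For the root pair chosen in the proof, (L1)–(L4) are therefore equivalent to $y\in P$. If the maxima $D_m$ and $D_e$ are replaced by variables bounded from below, these conditions form a linear system of size $O(|V|)$. So one can separate over $P$ in polynomial time.

## 5 Simple inequalities

We now ask when multiplicities can be avoided. In this section $y\in[0,1]^V$ satisfies all simple inequalities. We compute capacities from the leaves of the decomposition to the root, and then distribute loads in the opposite direction.

### 5.1 Capacities

For a pair $e=ab$ and $X\subseteq e\cap T$, define $\kappa_e(X)$ by
$$\kappa_e(\emptyset)=y_a+y_b-D_e,\qquad\kappa_e(\{a\})=y_b,\qquad\kappa_e(\{b\})=y_a,\qquad\kappa_e(\{a,b\})=1.$$
The *capacities* of $e$ and of its children $m$ are
$$F_e(X)=\begin{cases}\kappa_e(X)&\text{if }e\in E,\\ \min\{\kappa_e(X),\ \sum_{m\text{ child of }e}F_m(X)\}&\text{if }e\notin E,\end{cases}$$
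$$F_m(X)=\min_{M\subseteq\{m\}\cap T}\Big(F_{am}\big((X\cap\{a\})\cup M\big)+F_{bm}\big((X\cap\{b\})\cup M\big)-y^M_m\Big).$$
The functions $\kappa_e$ are nondecreasing in $X$, and hence so are all capacities.

**Lemma 5.1.** *(i) Let $h$ be a pair or a child. For each $X$ there are a set $Z$ with $X\subseteq Z\subseteq X\cup(T\cap W_h)$ and a family $\mathcal C$ of rooted subsets of $V_h$ covering $E_h$ such that*
$$F_h(X)=\sum_{(S,r)\in\mathcal C}y^Z(S\setminus\{r\})-y^Z(W_h).$$

*(ii) We have $F_m(X)\ge0$ if there is a terminal $q\notin V_m$, or a node $q\notin W_m$ with $y^X_q=1$.*

*Proof.* (i) The value $\kappa_e(X)$ is obtained with $Z=X\cup(T\cap W_e)$ and the single set $V_e$, rooted at a node where $y^Z$ is largest. If $X\neq\emptyset$, we take this root in $X$. For the other terms of the recursion, take the unions of the sets $Z$ and of the families given by induction.

(ii) Add $(V\setminus W_m,q)$ to the family from (i). In the first case, also add $q$ to $Z$. Now apply Lemma 2.4(i). □

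Let $h$ be the pair $ab$ or one of its children. A triple $(z,d^a,d^b)$ *fits* $h$ if $0\le d^v\le\hat y_v-y_v$ for $v=a,b$, and
$$z+\sum_{v\in X}d^v\le F_h(X)\qquad\text{for all }X\subseteq\{a,b\}\cap T.$$
A load that fits a pair satisfies (L1), because $F_e\le\kappa_e$ and $\kappa_e(\emptyset)\le\min\{y_a,y_b\}$.

**Lemma 5.2.** *Let $(z,d^a,d^b)$ fit a child $m$ of $ab$, with $z+d^a\ge0$ and $z+d^b\ge0$. Then there are loads fitting $am$ and $bm$ with*
$$z_{am}+z_{bm}=y_m+z,\qquad d^m_{am}+d^m_{bm}=\hat y_m-y_m,\qquad d^a_{am}=d^a,\qquad d^b_{bm}=d^b.$$

*Proof.* For $v\in\{a,b\}$ and $M\subseteq\{m\}\cap T$, let
$$f_v(M)=\min_{X\subseteq\{v\}\cap T}\big(F_{vm}(X\cup M)-|X|\,d^v\big).$$
Since the triple fits $m$, we have $f_a(M)+f_b(M)\ge y^M_m+z$. The bound $F_{vm}\le\kappa_{vm}$ gives $f_v(\emptyset)\le y_m-d^v$. It follows that $f_a(\emptyset)\ge z+d^b\ge0$, and likewise $f_b(\emptyset)\ge0$. Also $y_m+z\ge f_a(\emptyset)+d^a+z\ge0$. So we can choose $z_{vm}\in[0,f_v(\emptyset)]$ with sum $y_m+z$.

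If $m\in T$, the two numbers $f_v(\{m\})-z_{vm}$ are nonnegative by monotonicity, and their sum is at least $1-y_m$. Choose $d^m_{vm}\in[0,f_v(\{m\})-z_{vm}]$ with sum $1-y_m$. The resulting loads fit by the definition of $f_v$. □

**Lemma 5.3.** *Let a load $(z,d^a,d^b)$ fit the pair $e=ab$, and let $F_m(\emptyset)\ge0$ for all children $m$ of $e$. Suppose that $e\in E$, or $d^a=0$, or $d^b=0$, or at most one child $m$ has an $a$–$b$ path in $E_m$. Then the children have fitting loads that satisfy (L2).*

*Proof.* If $e\in E$, give every child the zero load. So let $e\notin E$.

If $d^b=0$, choose $z_m\in[0,F_m(\emptyset)]$ with sum $z$. If $a\in T$, then choose $d^a_m\in[0,F_m(\{a\})-z_m]$ with sum $d^a$. This is possible because $F_e\le\sum_mF_m$, and the loads fit by monotonicity. The case $d^a=0$ is symmetric.

For the last case, we claim that $F_h\le0$ whenever $h$ is a pair $ab$, or a child of it, and $E_h$ contains no $a$–$b$ path. For a pair this follows from the claim for its children. For a child $m$ we may assume that $E_{am}$ contains no $a$–$m$ path, so $F_{am}\le 0$ by induction. Taking $M=\emptyset$ and using $F_{bm}(X\cap\{b\})\le y_m$ gives $F_m(X)\le0$.

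Consequently the whole load fits the child that has an $a$–$b$ path, and the other children receive zero. If there is no such child, the load is zero. □

### 5.2 A complete description of P without junctions

**Definition 5.4.** A *junction* consists of two non-adjacent terminals that are joined by three internally disjoint paths.

**Lemma 5.5.** *If $G$ is series-parallel and has no junction, one of the following holds.*

*(A) Some two terminals have an inclusion-minimal separator $Q$ that is a single node, two adjacent nodes, or two nodes that are not both terminals.*

*(B) The set $T$ induces a cycle $C$, and the neighbors of each component of $G-T$ lie in one edge of $C$.*

*(C) The set $T$ consists of two adjacent nodes.*

*Proof.* If $T$ is a clique, the absence of a $K_4$ minor gives (B) or (C). Assume that $T$ is not a clique and that (A) fails.

By Menger's theorem, two non-adjacent terminals have a minimal separator of size at most two. It must consist of two non-adjacent terminals $a,b$. By minimality, two components $C_1,C_2$ of $G-\{a,b\}$ are adjacent to both $a$ and $b$. As $a,b$ is not a junction, there is no third such component, and $G_i=G[C_i\cup\{a,b\}]$ does not contain two internally disjoint $a$–$b$ paths. So the set $U_i$ of cut nodes of $G_i$ separating $a$ from $b$ is nonempty. Any $u_1\in U_1$ and $u_2\in U_2$ form a minimal separator of $a$ and $b$. Hence $U=\{a,b\}\cup U_1\cup U_2\subseteq T$.

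Combine $a$–$b$ paths of $G_1$ and $G_2$ to a cycle, and order $U$ along it. Two consecutive nodes of $U$ lie in a common block of some $G_i$. If they were non-adjacent, two paths in this block and the rest of the cycle would make them a junction. So $U$ spans a cycle $C$ of length at least four. It has no chord, since a chord would be $ab$, join $C_1$ to $C_2$, or bypass a node of some $U_i$.

A component of $G-U$ with two non-adjacent neighbors on $C$ would create a junction. So its neighbors lie in one edge of $C$. It contains no terminal, since otherwise a subset of this edge would satisfy (A). Thus $T=U$ and (B) holds. □

**Theorem 5.6.** *Let $G$ be a connected series-parallel graph, let $|T|\ge2$, and suppose there is no junction. Then $P$ is described by the bounds $0\le y\le1$, the simple inequalities and, if $T$ induces an odd cycle, the inequality*
$$y(T)\ge|T|-2.\tag{6}$$

*Proof.* The simple inequalities are valid by Lemma 2.3, and the validity of (6) is shown in Case B. Let $y$ satisfy the stated constraints. We show $y\in P$ in each case of Lemma 5.5, using Case B whenever $T$ induces a cycle. This is legitimate: a component of $G-T$ whose neighbors do not lie in one edge of that cycle gives a junction or a $K_4$ minor.

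**Case A.** If $Q=\{q\}$, then $y_q=1$ by Lemma 2.4(ii). Take any $K$ and a root pair containing $q$.

If $Q=\{a,b\}$, let $C$ be the component of $G-Q$ containing one of the two separated terminals. By minimality of $Q$, both $G[C\cup Q]+ab$ and $(G-C)+ab$ are minors of $G$. Extend each to a 2-tree and paste the two along $ab$. Take the result as $K$, with $e_0=ab$.

In both situations, Lemma 5.1(ii) gives $F_m(\emptyset)\ge0$ for all $m$. Write $e_0=ab$, set all $\rho_m=0$, and put
$$\ell_{e_0}=(y_a+y_b-1,\ \hat y_a-y_a,\ \hat y_b-y_b).$$
This is a load since $y(Q)\ge1$, and it satisfies (L4). It fits $e_0$, because Lemmas 5.1(i) and 2.4(i) give $F_{e_0}(X)\ge y^X_a+y^X_b-1$.

Now apply Lemmas 5.3 and 5.2 alternately, starting at the root. This produces loads satisfying (L1)–(L3), provided that one of the alternatives in Lemma 5.3 holds at each pair. At $e_0$ this follows from (A).

Suppose all alternatives fail at a pair $e=vv'\ne e_0$. Then $v,v'$ are non-adjacent terminals with $y_v,y_{v'}<1$, joined by two internally disjoint paths in $E_e$. By the choice of the root, some $q\notin V_e$ has $\hat y_q=1$. Its component in $G-\{v,v'\}$ is disjoint from $W_e$. If this component is adjacent to both $v$ and $v'$, we have a junction. Otherwise one of the two, say $v$, separates $q$ from the other, and Lemma 2.4(ii) gives $y_v=1$. Both are contradictions, so $y\in P$ by Lemma 3.3.

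**Case B.** Assign each component of $G-T$ to an edge of $C$ containing its neighbors. For $e\in E(C)$, let $S_e$ consist of $e$ and the components assigned to it. Taking each $S_e$ twice, rooted once at either end of $e$, gives a cover with $\pi=2$ and $\sigma\equiv1$. Its inequality is (6), which is therefore valid.

Let $w_t=1-y_t$ and $D_e=\max\{y_v:v\in S_e\}$. For $Z\subseteq T$, root each $S_e$ at a node where $y^Z$ is largest. Lemma 2.4(i) then gives
$$w(Z)+\sum_{e\in E(C),\ e\cap Z=\emptyset}(1-D_e)\ \ge\ w(T)-1.\tag{7}$$

Consider the linear program
$$\max\Big\{\mu(E(C)):\ 0\le\mu_e\le1-D_e\ \text{ for }e\in E(C),\quad\sum_{e\ni t}\mu_e\le w_t\ \text{ for }t\in T\Big\}.$$
Its dual minimizes $\sum_tw_t\alpha_t+\sum_e(1-D_e)\tau_e$ subject to $\alpha,\tau\ge0$ and $\alpha_a+\alpha_b+\tau_{ab}\ge1$ for $ab\in E(C)$. Every square submatrix of the incidence matrix of $C$ has determinant $0$ or $\pm1$, except for the full matrix when $C$ is odd. So a dual vertex is integral, or $C$ is odd and the vertex is $\alpha\equiv\frac12$, $\tau=0$. An integral vertex has value at least $w(T)-1$, by (7) with $Z=\{t:\alpha_t\ge1\}$. The other vertex has value $w(T)/2\ge w(T)-1$, by (6). Hence some feasible $\mu$ has $\mu(E(C))\ge w(T)-1$.

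Choose a random subset of $T$ as follows:

- omit exactly the two ends of $e$ with probability $\mu_e$;
- omit only $t$ with probability $w_t-\sum_{e\ni t}\mu_e$;
- omit nothing with the remaining probability $1-w(T)+\mu(E(C))$.

This set is always feasible. It contains $t$ with probability $y_t$ and meets $e$ with probability $1-\mu_e\ge D_e$.

It remains to extend it to each $S_e$. Let $K$ consist of a triangulation of $C$ and 2-trees containing the graphs $G[S_e]$. Fix $e$ and root $K$ at another edge of $C$, so that $V_e=S_e$. By Lemma 5.1(ii), $F_m(\emptyset)\ge0$ for all $m\in W_e$. Every pair with an end in $W_e$ contains at most one terminal. Therefore Lemmas 5.2 and 5.3 extend zero loads on the children of $e$ downwards, with all $\rho_m=0$. Lemma 3.2 now extends the random set to $S_e$ with the correct marginals and keeps it connected. Doing this for every $e$ shows $y\in P$.

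**Case C.** Let $e_0=ab$ with $T=\{a,b\}$, and let $m$ range over the children of $e_0$. By Lemma 5.1(ii), $F_m(X)\ge0$ for $X\ne\emptyset$. Since $m\notin T$, the recursion gives $F_m(\emptyset)+F_m(T)=F_m(\{a\})+F_m(\{b\})$. Hence
$$\nu_m:=\max\{0,-F_m(\emptyset)\}\le F_m(T).$$

Let $N$ be a set of children with $\nu_m>0$. Combine their families from Lemma 5.1(i) for $X=\emptyset$ with the set $V\setminus\bigcup_{m\in N}W_m$, rooted at any of its nodes $k$. Lemma 2.4(i) gives $y_k\le1-\sum_{m\in N}\nu_m$. With $u_0=1-\sum_m\nu_m$, we conclude that
$$u_0\ge\max\{y_a,y_b\},\qquad u_0+\nu_m\ge D_m.\tag{8}$$

In the families for $X=T$, every set that contains a terminal is rooted at it. Together with $(T,a)$ and $(T,b)$, they form a cover with $\pi=\sigma_a=\sigma_b=1$. Its inequality reads
$$\sum_mF_m(T)\ge1-y_a-y_b.\tag{9}$$

If $u_0\le y_a+y_b$, put $\rho_m=\nu_m$. By (8), condition (L4) then holds with the load $\ell_{e_0}$ that it prescribes. Otherwise, use (9) to choose $\rho_m\in[\nu_m,F_m(T)]$ with sum $1-y_a-y_b$. Then $u=y_a+y_b$, and (L4) holds again, because
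$$-\rho_m\le F_m(\emptyset)\le y_a+y_b+y_m-D_{am}-D_{bm}\le y_a+y_b-D_m.$$

Give the children of $e_0$ zero loads. This satisfies (L2), as $e_0\in E$. The triple $(-\rho_m,\rho_m,\rho_m)$ fits $m$, and Lemma 5.2 applied to it yields (L3) at $m$. Every pair other than $e_0$ contains at most one terminal, and every deeper node $m'$ has $F_{m'}(\emptyset)\ge0$ by Lemma 5.1(ii). So Lemmas 5.3 and 5.2 supply the remaining loads, and $y\in P$ by Lemma 3.3. □

A junction yields a subdivision of $K_{2,3}$ whose two nodes of degree three are terminals. This gives the following consequence.

**Corollary 5.7.** *The description in Theorem 5.6 holds for every connected outerplanar graph and every $T$ with $|T|\ge2$. It also holds for connected series-parallel graphs with $|T|\ge 2$ in which at most one terminal has degree greater than two.*

**Remark 5.8.** Let $G$ be a cycle with no two terminals adjacent. Then the lifted Steiner partition inequalities and the bounds imply every simple inequality, so they describe $P$ and not only its dominant.

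Indeed, if the cover contains the set $V$, its inequality follows from the bounds and the partition inequalities $y(\Gamma_t\setminus\{t\})\ge1$. Otherwise each set induces disjoint paths. Direct each path away from one of its nodes, using the root where it is present, and replace the set by these edges, each rooted at its tail. Keep one copy of each edge, directed away from any end $t$ with $\sigma_t=1$. These steps only strengthen the inequality. If the orientation has at most one sink, the result follows from the bounds. Otherwise it follows from Example 2.2, with $Q$ the set of sinks and with terminal-free components rooted at their sources.

## 6 Limits of the descriptions

We first show that series-parallel graphs are the natural range of Theorem 4.1. The fractional point used below is the familiar half-integral example for Steiner tree relaxations on a subdivided $K_4$.

**Theorem 6.1.** *Let $G$ arise from a connected graph $H$ by subdividing every edge once. The bounds and the rooted cover inequalities describe $P$ for all $T$ with $|T|\ge2$ if and only if $H$ is series-parallel.*

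*Proof.* If $H$ is series-parallel, so is $G$, and Theorem 4.1 applies. Otherwise $G$ has an induced subdivision $G'$ of $K_4$ in which all six paths have inner nodes. Call the branch nodes $r,s_1,s_2,s_3$. Let $T$ consist of $r$ and one inner node $t_{ij}$ of each $s_i$–$s_j$ path. Put $y=1$ on $T$, $y=\frac12$ on the other nodes of $G'$, and $x=\frac12$ on the edges of $G'$. Let all other variables, including $p$, be zero. Then (2) and (3) hold.

A connected subgraph $J$ of $G'$ with $\tau$ terminals and cyclomatic number $\gamma$ satisfies
$$y(V(J))-x(E(J))=(\tau+1-\gamma)/2.$$
For $\gamma=1,2,3$, the graph $J$ contains a cycle, five of the six paths, or all six, respectively. In each case $\tau\ge\gamma+1$. So the displayed value is always at least the largest value of $y$ on $J$. Summing over components gives (4), and by Lemma 2.3 the point $y$ satisfies all rooted cover inequalities.

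A feasible set inside $G'$ dominates both $r$ and $t_{ij}$, so it contains $s_i$ or $s_j$. It therefore contains two of $s_1,s_2,s_3$. Since $y$ vanishes outside $G'$ and has sum $\frac32$ on these three nodes, $y\notin P$. □

Next we show that junctions can force large coefficients.

**Theorem 6.2.** *For each $k\ge2$ there are a 2-connected series-parallel graph with $9k+2$ nodes and maximum degree three, and a terminal set, such that some facet of $P$ has two nonzero coefficients with ratio $2^{k-1}$.*

*Proof.* Let $H_0$ be a single terminal $o=s_0=s_0'$. The graph $H_j$ arises from $H_{j-1}$ by adding *level* $j$. This consists of terminals $a,a',t,t',h,h'$ and non-terminals $s,s',g$, the two paths
$$s,a,t,t',a',s'\qquad\text{and}\qquad a,h,g,h',a',$$
and the edges $hs_{j-1}$ and $h's'_{j-1}$. We attach the index $j$ to these nodes where necessary. Let $G$ be $H_k$ with one more terminal $r$, adjacent to $s_k$ and $s'_k$. This graph is series-parallel and 2-connected. All sets of at least $|V|-1$ nodes are feasible, so $P$ is full-dimensional.

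*A valid inequality.* Let $I$ be feasible and let $w$ be the incidence vector of $V\setminus I$. Note that $I$ meets every set that separates two terminals. Put $B_j=0$ if $I$ contains an $s_j$–$s'_j$ path of $H_j$, and $B_j=1$ otherwise. Let $L_j$ be the sum of $w$ over level $j$, with $a$ and $a'$ counted twice. We claim that
$$B_{j-1}+L_j\le2B_j+3.\tag{10}$$

Let $\alpha=w_t+w_{t'}$ and $\beta=w_h+w_{h'}+w_gB_{j-1}$. Both are at most $2$, as $\{h,h'\}$ separates $o$ from $r$. Since $w_g+B_{j-1}\le1+w_gB_{j-1}$, it suffices to show
$$\alpha+\beta+w_s+w_{s'}+2w_a+2w_{a'}\le2B_j+2.$$

Suppose first that $a,a'\in I$. If $B_j=0$, then $s,s'\in I$ and one of $\alpha,\beta$ is zero. If $B_j=1$, then either one of $\alpha,\beta$ is zero, or $I$ joins $a$ to $a'$ only through both $s$ and $s'$. The inequality holds in all these cases.

By symmetry it remains to treat $a\notin I$, where $B_j=1$. Each of $a',s',t',h'$ separates two terminals together with $a$, so all four lie in $I$. Also $w_gB_{j-1}=0$, since otherwise nodes outside $I$ would separate $h$ from $h'$. Finally $w_s+w_t+w_h\le2$, because $a$ is dominated. This proves (10).

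Multiplying (10) by $2^{j-1}$, summing, and using $B_0=w_o$ and $B_k\le1$, we obtain the valid inequality
$$w_o+\sum_{j=1}^k2^{j-1}(L_j-3)\le2^k.\tag{11}$$

*Tight solutions.* We list sets of omitted nodes of $H_j$, called *intact* if they give $B_j=0$ and *broken* otherwise. For $j=0$, the intact set is $N_0=\emptyset$ and the broken set is $M_0=M'_0=\{o\}$. For $j\ge1$, the intact sets are
$$N_j=\{t,t',g\}\cup N_{j-1},\qquad\{h,g\}\cup M_{j-1},\qquad\{h',g\}\cup M'_{j-1}.$$
The broken sets are
$$M_j=\{s,a,t,g\}\cup N_{j-1},\qquad\{s,a,h,g\}\cup N_{j-1},$$
$$M'_j=\{s',a',t',g\}\cup N_{j-1},\qquad\{s',a',h',g\}\cup N_{j-1},\qquad\{t,t',h,g\}\cup M_{j-1}.$$

For $0\le j<k$, let $J_j=M_k\setminus(N_j\cup\{g_{j+1}\})$. Omit from $V$ either $J_j\cup\{g_{j+1}\}$ and an intact set of $H_j$, or $J_j$ and a broken set of $H_j$. In each case $h_{j+1}$ and $h'_{j+1}$ remain and are joined through $H_j$ or $g_{j+1}$. Every remaining node of $H_j$ is joined to one of them, and every omitted terminal keeps a neighbor. So the remaining set is feasible. Counting shows that it satisfies (10) with equality at every level and has $B_k=1$. Hence it is tight for (11).

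*The facet.* Inequality (11) is a nonnegative combination of facet-defining inequalities that are tight at all these solutions. One of them, say $\lambda^\top w\le\lambda_0$, has $\lambda_o\ne0$. Put $\Delta_j=\lambda_{g_{j+1}}$ for $0\le j<k$. Then all intact sets of $H_j$ have the same $\lambda$-weight, and every broken set weighs $\Delta_j$ more. In particular, $\Delta_0=\lambda_o$.

Let $1\le j<k$. The first four broken sets give $\lambda_t=\lambda_h$ and $\lambda_{t'}=\lambda_{h'}$. The three intact sets give
$$\lambda_t+\lambda_{t'}=\lambda_h+\Delta_{j-1}=\lambda_{h'}+\Delta_{j-1}.$$
Thus $\lambda_t=\lambda_{t'}=\Delta_{j-1}$. Comparing the last broken set with the second intact set gives $\Delta_j=\lambda_t+\lambda_{t'}=2\Delta_{j-1}$. Therefore $\lambda_{g_k}=2^{k-1}\lambda_o$. □

The coefficients of (1) are integers, and that of a non-terminal has absolute value at most $|\mathcal C|$. So a cover defining this facet has at least $2^{k-1}$ sets. On the other hand, a cover with $\pi\le N$ and all $\sigma_t\le N$ can be pruned to at most $3N|E|$ sets without weakening its inequality. Hence the multiplicities in Theorem 4.1 cannot be bounded by a polynomial in $|V|$, and the assumption on junctions cannot be dropped from Theorem 5.6.

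## 7 Conclusion

On connected series-parallel graphs with at least two terminals, the bounds and the rooted cover inequalities describe the dominating Steiner polytope. Without junctions, and in particular on outerplanar graphs, the simple inequalities and at most one further inequality suffice. With junctions, the multiplicities can be exponentially large.

We have not determined which covers define facets. The absence of junctions is only a sufficient condition in Theorem 5.6, and it remains open to characterize the instances on which the simple inequalities describe $P$.
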